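# Saturation as a Storage Barrier: Truncated Stochastic Gradient Descent for Arbitrary Kernels and Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The truncated kernel stochastic gradient descent (T-kernel SGD) of Bai and Shi attains the minimax rate on the sphere, and its storage shrinks as the target becomes more regular. Regularity is measured there by the integral operator of the uniform measure. We study the usual source condition of order $r\ge\frac12$, which uses the operator of the unknown design. For every bounded kernel whose function space contains a function with positive infimum, we determine the necessary storage up to logarithmic factors. Excess risk $\varepsilon$ requires a predictor of size $\mathcal N^*(\varepsilon^{1/(2\min\{r,1\})})$, where $\mathcal N^*$ is the largest effective dimension over all designs. Regularity beyond $r=1$ therefore saves no storage, even with unlimited data and time. A one-pass multilevel truncated SGD attains this size. For $r\ge1$ it uses the optimal number of samples, and its running time does not saturate. On the sphere, with $\theta=1/(4sr+1)$ and $r\geq 1$, it attains the minimax rate for every design in time $\widetilde{\mathcal O}(n^{1+\theta})$ and storage $\widetilde{\mathcal O}(n^{r\theta})$, and no learner can use $o(n^{r\theta})$ storage. We also show that constant-step T-kernel SGD saturates at $r=1$ under the usual source condition, even for nearly uniform designs.

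## 1 Introduction

Kernel methods are a standard tool for regression on spheres and other domains. When data arrive in a stream, their cost has two parts: the work spent on each sample and the size of the stored predictor. One would like both to decrease as the regression function becomes more regular.

Let $(X_i,Y_i)$ be independent copies of $(X,Y)$. We call the unknown law $\mu$ of $X$ the *design*, and write $f^*(x)=\mathbb E[Y\mid X=x]$. The excess risk of $f$ is $\|f-f^*\|_\mu^2$, where $\|\cdot\|_\mu$ is the norm of $\mathcal L^2(\mu)$. We ask how much time and storage are needed to make it minimax optimal.

### 1.1 Motivations

Regularity is usually expressed by the source condition $f^*=L_\mu^ru$, where $L_\mu$ is the integral operator of the kernel under $\mu$. If its eigenvalues decay like $j^{-2s}$, the minimax rate is $n^{-4sr\theta}$ with $\theta=1/(4sr+1)$, and spectral methods attain it for every $r\ge\frac12$ [5]. Some algorithms stop improving beyond a certain $r$, which is called *saturation*. This happens for ridge regression [12] and in the analysis of uniformly averaged SGD [8]. Tail averaging removes it [15], so saturation is generally viewed as a defect of particular algorithms.

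Only $n^\theta$ eigenfunctions matter at this rate, which suggests a cost of $n^{1+\theta}$ in time and $n^\theta$ in storage. Nyström methods do achieve the rate with about $n^\theta$ centres [17, 18, 19], but those guarantees stop at $r=1$. Bai and Shi [1] obtain time $n^{1+\frac d{d-1}\theta}$ and storage $n^{\frac d{d-1}\theta}$ on $\mathbb S^{d-1}$ for all $r\geq\frac12$, by truncating stochastic gradients to growing spaces of spherical harmonics. They also propose truncation in general Hilbert spaces and leave its analysis open.

Their source condition, however, refers to the uniform measure. This leaves a basic question. Can any method combine small storage with freedom from saturation under the usual source condition?

### 1.2 Contribution and Organization of the Paper

We show that storage must saturate and running time need not.

Theorem 1 gives the storage lower bound for every bounded kernel that satisfies a mild positivity condition. Its source is simple: a leading eigenfunction of $L_\mu$ satisfies the source condition of every order, yet it records fine details of $\mu$. An accurate predictor has to store them.

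Theorem 2 gives a matching one-pass algorithm for every bounded kernel and every design. Most samples are truncated at a coarse level, and a small fraction correct the truncation at finer levels. Most of the stored coefficients are thus rarely used during training.

For the kernel of [1], arbitrary designs and $r\ge1$, the cost of the minimax rate is as follows, up to logarithms.

| Method | Time | Storage |
|---|---|---|
| Tail-averaged kernel SGD [15] | $n^2$ | $n$ |
| Spectral methods with Nyström projection [13] | at least $n^{1+r\theta}$ | $n^{r\theta}$ centres and their Gram matrix |
| Multilevel T-SGD (Theorem 2) | $n^{1+\theta}$ | $n^{r\theta}$ |
| Any learner (Theorem 1) | | at least $n^{r\theta}$ |

Section 2 introduces the model and the algorithm. Section 3 states the results, and Section 4 discusses earlier work. The proofs are in the Appendix.

## 2 Notations, Theoretical Background and Algorithms

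### 2.1 Kernels and Effective Dimensions

Let $K$ be a measurable positive semidefinite kernel with $K(x,x)\le1$ and a separable reproducing kernel Hilbert space $\mathcal H_K$. Put $k_x=K(x,\cdot)$ and
$$L_\mu f=\int f(x)k_x\,d\mu(x)\ \text{ on }\mathcal L^2(\mu),\qquad \Sigma=\mathbb E[k_X\otimes k_X]\ \text{ on }\mathcal H_K .$$
Then $\|f\|_\mu=\|\Sigma^{1/2}f\|_K$ and $\operatorname{tr}\Sigma\le1$. Define
$$\mathcal N_\mu(t)=\operatorname{tr}\Sigma(\Sigma+t)^{-1},\qquad \mathcal N^*(t)=\sup_\mu\mathcal N_\mu(t).$$
Both functions are nonincreasing, are at most $1/t$, and satisfy $\mathcal N(t/a)\le a\,\mathcal N(t)$ for $a\ge1$.

On $\mathbb S^{d-1}$, let $\omega$ be the uniform probability measure. Let $\Pi_k^d$ be the polynomials of degree at most $k$, and let $K_k$ be the reproducing kernel in $\mathcal L^2(\omega)$ of the spherical harmonics of degree $k$. The normalized kernel of [1] is
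$$K^{(s)}=\kappa^{-2}\sum_{k\ge0}(\dim\Pi_k^d)^{-2s}K_k,\qquad \kappa^2=\frac{2s}{2s-1},\quad s>\frac12 .$$
It satisfies $\mathcal N^*(t)\asymp t^{-1/(2s)}$ for $t\le1$ (Lemma 3).

Throughout, $\rho=\min\{r,1\}$, and $c,C$ denote positive constants. The symbol $\widetilde{\mathcal O}$ hides powers of $\log n$ and constants depending on $r$. Time counts kernel evaluations and operations on real numbers.

### 2.2 The Size of a Learner

A lower bound should apply both to bits and to exact real coefficients. We therefore use the following definition.

**Definition 1.** A learner has *size $B$* if its output is always of the form $f_1+f_2$, where:

- $f_1$ lies in one of at most $2^B$ linear spaces of functions, each of dimension at most $B$. This family may be random, but it is independent of the data.
- $f_2$ is a linear combination of at most $B$ sections $k_{X_i}$ at sample points.

The learner is *without centres* if $f_2=0$.

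The learner may use any number of samples and any amount of computation. The definition covers every predictor described by $B$ bits, such as a neural network with finite-precision weights. It also covers expansions with real coefficients in $B$ fixed basis functions, $B$ data-independent random features or $B$ Nyström centres.

### 2.3 Multilevel Truncated Stochastic Gradient Descent

Fix $\lambda\in(0,1]$ and an integer $J\ge3$. Put $t_j=2^{-j}\lambda$ for $0\le j\le J$, and $\eta=t_J$. The parameter $\lambda$ balances bias and variance, while $\eta$ determines the storage. The algorithm is also given numbers
$$N\ge\max\{1,\mathcal N_\mu(\lambda)\},\qquad M\ge\max\{1,\mathcal N_\mu(\eta)\}.$$

From the first part of the stream it builds small weighted sets $Z_j$ of inputs. With high probability, the operators $\Sigma_j=\sum_{z\in Z_j}w_z\,k_z\otimes k_z$ satisfy
$$\tfrac9{10}(\Sigma+t_j)\preceq\Sigma_j+t_j\preceq\tfrac{11}{10}(\Sigma+t_j).\tag{2.1}$$
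The truncation at level $j$ is $S_j=\Sigma_j(\Sigma_j+t_j)^{-1}$. Its range lies in $\operatorname{span}\{k_z:z\in Z_j\}$.

For the current iterate $f$, put $f_j=S_jf$ for $j<J$ and $f_J=f$. The truncated negative gradients are
$$G_j(x,y)=(y-f_j(x))\,S_jk_x,\qquad G_{-1}=0 .$$
Given $m\ge1/\eta$, take disjoint fresh batches $I_j$ of sizes $n_j=\lceil m(j+1)^22^{-j}\rceil$ and set
$$\widehat G_m(f)=\sum_{j=0}^J\frac1{n_j}\sum_{i\in I_j}(G_j-G_{j-1})(X_i,Y_i).\tag{2.2}$$
This uses at most $12m+J+1\le13m$ samples.

> **Algorithm 1 (Multilevel T-SGD).** Set $q=\lceil r\rceil$, $T=\lceil\log_2n\rceil$ and $\hat g_0=0$. Let $C_0$ be a large absolute constant.
>
> 1. Build $\Sigma_0,\dots,\Sigma_J$ by Lemma 2. If a construction aborts, return $0$.
> 2. For $i=1,\dots,q$, start from $f=\hat g_{i-1}$. For $l=1,\dots,T$, update
> $$f\leftarrow f+(\Sigma_J+\lambda)^{-1}\big[\widehat G_{m_l}(f)-\lambda(f-\hat g_{i-1})\big],\qquad m_l=\frac{C_0}\eta+\frac{2^{l-T}n}{52q}.$$
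> Then set $\hat g_i=f$.
> 3. Return $\hat f=\hat g_q$.

Every iterate is a combination of sections at the points of $Z=\bigcup_jZ_j$. Appendix A gives an implementation that stores neither a batch nor a Gram matrix.

## 3 Main Results

We make no assumption on the design.

**Assumption 1.** The samples are independent and identically distributed, and $\operatorname{Var}(Y\mid X)\le\sigma^2$.

**Assumption 2.** $f^*=L_\mu^ru$ with $r\ge\frac12$ and $\|u\|_\mu\le R$.

**Assumption 3.** Some $g\in\mathcal H_K$ satisfies $\inf_xg(x)>0$.

Assumption 3 is used only for the lower bound. It holds if $\mathcal H_K$ contains the constants, and for every universal kernel on a compact space.

It cannot be dropped. For the kernel $\mathbf 1\{x=x'\}$ on $\mathbb N$ we have $\mathcal N^*(t)=1/t$. Yet $f^*$ is within $R\lambda^r$ of its restriction to the at most $1/\lambda$ atoms of mass at least $\lambda$, for every $r$.

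### 3.1 The Storage Barrier

**Theorem 1.** *Suppose that Assumption 3 holds and let $r\ge\frac12$. There are $c>0$ and $B_0$, depending only on $K$ and $r$, with the following property. Let $B\ge B_0$ and $\mathcal N^*(\eta)>16B$. For every learner of size $B$, there are a design $\mu$ and a target $f^*$ satisfying Assumption 2 such that, with probability at least $\frac34$,*
$$\|\hat f-f^*\|_\mu^2\ge cR^2\eta^{2\min\{r,1\}}.$$
*This holds for any sample size and any noise, including none. If $r\ge1$, then $f^*$ can be taken to be an eigenfunction of $L_\mu$ whose eigenvalue is bounded below by a constant depending only on $K$.*

If $\mu$ were known, the span of the eigenfunctions with eigenvalue at least $\lambda$ would approximate $f^*$ within $R\lambda^r$. That span has dimension at most $2\mathcal N_\mu(\lambda)$. The barrier for $r>1$ is therefore the price of not knowing the design.

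### 3.2 Optimality Guarantees for Multilevel T-SGD

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, $n\ge2$, and $n\eta\ge Cq\log n$ for a large absolute constant $C$. Algorithm 1 makes one pass over at most $n$ samples, stores $\mathcal O(M\log^3n)$ points and numbers, and runs in time $\widetilde{\mathcal O}(nN+\eta^{-2})$. There is an event $\mathcal A$ of probability at least $1-1/n$ such that*
$$\mathbb E\big[\mathbf 1_{\mathcal A}\|\hat f-f^*\|_\mu^2\big]\le C_r\Big(R^2\lambda^{2r}+\frac{\sigma^2N+R^2}n+R^2\eta^{2\min\{r,1\}}\Big),$$
*where $C_r$ depends only on $r$.*

Since $|f^*|\le R$, clipping the predictions to $[-R,R]$ removes the indicator. The first two terms are the usual bias and variance, and they do not saturate. The third is the term that Theorem 1 shows to be unavoidable.

Call a learner *$\varepsilon$-accurate* if its excess risk is at most $\varepsilon$ with probability at least $\frac12$, under every distribution satisfying Assumptions 1 and 2.

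**Corollary 1.** *Let $\mathcal H_K$ be infinite-dimensional and satisfy Assumption 3. Fix $r\geq\frac12$ and $R,\sigma>0$. As $\varepsilon\to0$, the least size of an $\varepsilon$-accurate learner equals*
$$\mathcal N^*\big(\varepsilon^{1/(2\min\{r,1\})}\big)$$
*up to a factor $\mathcal O(\log^3(1/\varepsilon))$. For $r\ge1$, Algorithm 1 attains this size with $n=\mathcal O(\mathcal N^*(\varepsilon^{1/(2r)})/\varepsilon)$ samples and in time $\widetilde{\mathcal O}(n\,\mathcal N^*(\varepsilon^{1/(2r)}))$. This sample size is optimal up to a constant among all learners.*

### 3.3 Consequences on Spheres

In this subsection $K=K^{(s)}$ and $\theta=1/(4sr+1)$. Constants may depend on $d,s,r,R,\sigma$.

**Corollary 2.** *Let $r\ge\frac12$. Under Assumptions 1 and 2, Algorithm 1 attains the minimax rate $n^{-4sr\theta}$ for every design with storage $\widetilde{\mathcal O}(n^{\max\{1,r\}\theta})$. For $r\ge1$ its time is $\widetilde{\mathcal O}(n^{1+\theta})$. Every learner attaining this rate uniformly has size $\Omega(n^{\max\{1,r\}\theta})$.*

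The optimal storage exponent is thus not monotone in the regularity. It falls from $\frac1{2s+1}$ at $r=\frac12$ to $\frac1{4s+1}$ at $r=1$, and then rises towards $\frac1{4s}$.

The hard designs of Theorem 1 are discrete. On the sphere, the barrier also appears arbitrarily close to the uniform measure.

**Theorem 3.** *Fix $r\ge\frac12$, an integer $\beta\ge0$ and $\delta\in(0,\frac12]$. For every learner of size $B$ without centres, there are a design $d\mu=p\,d\omega$ with $\|p-1\|_{C^\beta}\le\delta$ and a target satisfying Assumption 2 such that, with probability at least $\frac34$,*
$$\|\hat f-f^*\|_\mu^2\ge c\,B^{-4s-2\beta/(d-1)}.$$
*This holds for any sample size and any noise. The constant $c>0$ may also depend on $\beta$ and $\delta$.*

For $\beta=0$ and $r\ge1$ this matches Theorem 2 up to logarithms. For $\beta>0$ we claim only the lower bound. It shows that no finite smoothness of the design removes saturation.

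**Proposition 1.** *Let $\bar f_n$ be the averaged T-kernel SGD of [1], with any constant step size $\gamma\in(0,1]$ and any truncation exponent $\vartheta\in(0,1)$. Let the noise be independent of $X$ with variance $\sigma^2>0$. Fix $r\ge\frac12$ and $\delta\in(0,\frac12]$. There is $c>0$ such that, for all large $n$, some design with $\|p-1\|_\infty\le\delta$ and some target satisfying Assumption 2 give*
$$\mathbb E\|\bar f_n-f^*\|_\mu^2\ge c\,n^{-4s/(4s+1)}.$$

This does not contradict [1], whose source condition uses $L_\omega$. It shows that this choice is essential once $r>1$.

## 4 Related Work

Truncated SGD in a fixed basis goes back to Sieve-SGD of Zhang and Simon [24]. It was developed on spheres in [1] and extended to general losses in [2]. Zhang and Simon, and Quan and Lin [16], prove memory lower bounds for smoothness classes that do not depend on the design. Our bound for $r<1$ is of the same type. For $r>1$ the dependence of the class on the design changes the exponent.

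For Nyström methods, about $\mathcal N_\mu(\lambda)$ centres suffice when $r\le1$ [17, 18, 19]. Lin and Cevher [13] treat $r>1$ with a projection of dimension about $n^{r\theta}$, so that model size was already known to be sufficient. Theorem 1 shows that it is necessary for all learners. Theorem 2 reaches it as total working storage, in one pass, and reduces the cost per sample from $n^{r\theta}$ to $n^\theta$. Limits on the approximation order of particular methods are known for radial basis interpolation [20] and random features [7]. We know of no earlier bound of this kind that is independent of the method. Maximal effective dimensions are studied in [10].

Several of our tools are borrowed. The outer loop of Algorithm 1 is iterated Tikhonov regularization (see [4]), the preconditioner follows FALKON [18], and (2.2) is a multilevel Monte Carlo estimator [9]. Lemma 2 combines sequential leverage sampling [6], the martingale analysis of [11] and the diagonal estimator of [3]. Definition 1 is modelled on Temlyakov's widths for families of subspaces [21]. Choosing an eigenfunction first and the weight afterwards is a classical device in spectral theory.

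## 5 Conclusions

Under the usual source condition, regularity beyond $r=1$ reduces the samples and the time needed for a given accuracy, but not the storage. Multilevel truncation attains the optimal sample size and, up to logarithms, the optimal storage in one pass.

We have not proved a lower bound on running time. For $r<1$, the term $\eta^{-2}$ can make Algorithm 1 slower than the method of [19]. As in [1], the tuning uses the regularity and capacity parameters.

## Appendix A: The Details of Implementing Multilevel T-SGD

We use three standard concentration inequalities.

**(F1)** [14, 23] Let $t\le1$, and let $\widehat\Sigma$ be the empirical covariance of $m\ge Ct^{-1}\log(2/(t\delta))$ inputs. With probability at least $1-\delta$,
$$\|(\Sigma+t)^{-1/2}(\widehat\Sigma-\Sigma)(\Sigma+t)^{-1/2}\|\le\tfrac1{20}.$$

**(F2)** [23] Let $Q_i\succeq0$ be independent $m\times m$ matrices with $\|Q_i\|\le a$ and $\|\sum\mathbb EQ_i\|\le v$. Then $\mathbb P(\|\sum Q_i\|>2v)\le me^{-v/(3a)}$.

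**(F3)** [22] Let $W$ be a symmetric $m\times m$ martingale that starts at $0$ and has increments of norm at most $a$. The probability that $\|W\|\ge u$ at some time when the predictable quadratic variation has norm at most $v$ is at most $2m\exp(-u^2/(2v+2au/3))$.

### A.1 Linear Systems

For a weighted set of $b$ points, write $\Phi a=\sum_za_z\sqrt{w_z}\,k_z$. Put $A=\Phi\Phi^*$, and let $\mathbf A=\Phi^*\Phi$ be the weighted Gram matrix. Fix $\zeta=n^{-4}$.

**Lemma 1.** *Let $a=(\mathbf A+t)^{-1}v$. One can find $\tilde a$ with $\|\tilde a-a\|_{\mathbf A+t}\le\zeta\|a\|_{\mathbf A+t}$ using storage $\mathcal O(b)$ and time $\mathcal O(b(b+\operatorname{tr}A/t)\log n)$. Consequently, $A(A+t)^{-1}h$ can be computed within $\zeta\|h\|_K$ in $\mathcal H_K$ from the $b$ values $h(z)$.*

*Proof.* Run greedy coordinate descent from $\tilde a=0$, keeping the residual $\xi=v-(\mathbf A+t)\tilde a$. A step needs one column of $\mathbf A$, which is computed when required. It lowers $\|\tilde a-a\|^2_{\mathbf A+t}$ by
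$$\max_i\frac{\xi_i^2}{\mathbf A_{ii}+t}\ge\frac{\|\xi\|^2}{\operatorname{tr}A+bt}\ge\frac{t\,\|\tilde a-a\|^2_{\mathbf A+t}}{\operatorname{tr}A+bt}.$$
This proves the first claim. For the second take $v=\Phi^*h$. Then $\Phi a=A(A+t)^{-1}h$ and $\|a\|_{\mathbf A+t}\le\|h\|_K$, while $\|\Phi(\tilde a-a)\|_K\le\|\tilde a-a\|_{\mathbf A+t}$. ∎

### A.2 Building the Truncations

**Lemma 2.** *Let $C\log n/n\le t\le1$ and $\max\{1,\mathcal N_\mu(t)\}\le N_t\le1/t$. There is a one-pass procedure on $m=\mathcal O(t^{-1}\log n)$ inputs, with storage $\mathcal O(N_t\log^2n)$ and time $\widetilde{\mathcal O}(t^{-2})$, that either aborts or returns a weighted set with $\operatorname{tr}A=\mathcal O(\log n)$. With probability at least $1-n^{-2}$ it does not abort and*
$$\tfrac9{10}(\Sigma+t)\preceq A+t\preceq\tfrac{11}{10}(\Sigma+t).$$

*Proof.* **The procedure.** Let $\tau=c/\log n$ and $b=\lceil CN_t\tau^{-1}\log n\rceil$, with $c$ small and $C$ large. Let $m\le n$ be a large multiple of $t^{-1}\log n$. Insert each input into a buffer with weight $1/m$. Whenever the buffer holds $b$ points, perform a round:

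1. Estimate every score $s_z=w_z\langle k_z,(A+t)^{-1}k_z\rangle_K$ within $\tau/2$.
2. For each point with estimate at most $3\tau/2$, toss a fair coin. Double its weight on heads and delete it on tails.

Abort if $\operatorname{tr}A$ exceeds a large multiple of $\log n$, or if a round deletes fewer than $b/8$ points.

The scores form the diagonal of $\mathbf S=I-t(\mathbf A+t)^{-1}$, and $0\preceq\mathbf S\preceq I$. For a random sign vector $g$, the variable $g_z(\mathbf Sg)_z-s_z$ is a Rademacher sum of variance at most $1$. By Hoeffding's inequality, averaging $C\tau^{-2}\log n$ such vectors gives error at most $\tau/4$ for all points and rounds, except with probability $n^{-3}$. The inexact solves add at most $\zeta\sqrt b\le\tau/4$.

There are at most $8m/b+1$ rounds, and each costs $\widetilde{\mathcal O}(b/t)$ by Lemma 1. This proves the resource bounds.

**Accuracy.** Put $v_i=(\Sigma+t)^{-1/2}k_{X_i}$, so that $\|v_i\|^2\le1/t$ and $\mathbb E\|v_i\|^2=\mathcal N_\mu(t)$. Condition on inputs satisfying (F1) with $\delta=n^{-3}$. Then $m^{-1}\sum v_i\otimes v_i\preceq2I$.

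Give weight $1/m$ to points that have not yet arrived and weight $0$ to deleted points. Then
$$W=\sum_i(w_i-1/m)\,v_i\otimes v_i$$
is a martingale indexed by the tosses, acting on a space of dimension at most $m$. Stop it when $\|W\|>\frac1{20}$ or a score estimate fails. Before that time, $A+t\preceq\frac{11}{10}(\Sigma+t)$. A tossed point has score at most $2\tau$ at the start of its round, so $w_i\|v_i\|^2\le3\tau$. This bounds the increments.

Give each point its own sequence of coins, and let $H_i$ be its number of initial heads. Thus $\mathbb P(H_i\ge l)=2^{-l}$. The predictable quadratic variation is at most $\sum_iQ_i$, where
$$Q_i=\sum_{\substack{0\le l\le H_i\\ 2^l\|v_i\|^2\le3\tau m}}4^lm^{-2}\|v_i\|^2\,v_i\otimes v_i .$$
These matrices are independent, with $\|Q_i\|\le12\tau^2$ and $\mathbb EQ_i\preceq6\tau m^{-1}v_i\otimes v_i$. By (F2), $\|\sum Q_i\|\le24\tau$ except with probability $me^{-1/(3\tau)}$. By (F3), $\|W\|$ then never exceeds $\frac1{20}$, except with probability $2me^{-c'/\tau}$ for an absolute $c'>0$. Together with (F1), this gives the two-sided bound.

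**No abort.** Up to the stopping time we have $w_i\le2^{H_i}/m$ and $w_i\|v_i\|^2\le\max\{6\tau,1/(mt)\}\le\frac12$. Also $K(X_i,X_i)\le\min\{1,2\|v_i\|^2\}$. Hence
$$\operatorname{tr}A\le\sum_i\min\{2^{H_i}/m,1\},\qquad \operatorname{tr}A(\Sigma+t)^{-1}\le\sum_i\min\{2^{H_i}\|v_i\|^2/m,1\}.$$
Without the conditioning, each right side is a sum of independent variables in $[0,1]$. Moreover, $\mathbb E\min\{2^{H_i}a,1\}\le a\log_2(2m)+1/m$ for $a\ge0$. By Chernoff's bound the two sums are $\mathcal O(\log n)$ and $\mathcal O(N_t\log n)$, except with probability $n^{-3}$. Therefore
$$\sum_zs_z\le\operatorname{tr}(A+\Sigma)(A+\Sigma+t)^{-1}\le\operatorname{tr}A(\Sigma+t)^{-1}+\mathcal N_\mu(t)\le b\tau/2 .$$
So each round tosses at least $b/2$ coins, and it deletes at least $b/8$ points except with probability $e^{-b/16}$. A union bound completes the proof. ∎

### A.3 The Cost of Algorithm 1

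Apply Lemma 2 at level $t_j$ with $N_{t_j}=\min\{2^jN,M,1/t_j\}$. This takes $\mathcal O(\eta^{-1}\log n)$ samples and time $\widetilde{\mathcal O}(\eta^{-2})$ in total, and gives $|Z|=\mathcal O(M\log^3n)$. The updates use at most $13qTC_0/\eta+n/2$ samples. Under the hypothesis of Theorem 2, the total is at most $n$.

Each update first computes the functions $f_j$ by Lemma 1. For $j'\in\{j-1,j\}$ with $j'\ge0$, batch $I_j$ contributes $\pm S_{j'}h$, where
$$h=\frac1{n_j}\sum_{i\in I_j}(Y_i-f_{j'}(X_i))k_{X_i}.$$
Lemma 1 needs only the values of $h$ on $Z_{j'}$. These are accumulated as the samples pass, at cost $\widetilde{\mathcal O}(2^jN)$ per sample. All batches of one update thus cost $\widetilde{\mathcal O}(mN)$.

The preconditioner is applied by Lemma 1 through $(\Sigma_J+\lambda)^{-1}=\lambda^{-1}(I-\Sigma_J(\Sigma_J+\lambda)^{-1})$. The solves and the evaluations on $Z$ cost $\widetilde{\mathcal O}(\eta^{-2})$ per update, and the storage is $\mathcal O(|Z|)$. Summing over the $qT$ updates proves the resource bounds of Theorem 2.

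## Appendix B: Some Preliminary Results

**Lemma 3.** *If $V\subset\mathcal H_K$ has dimension at most $D$, then*
$$\mathcal N^*(t)\le D+t^{-1}\sup_x\operatorname{dist}^2(k_x,V).$$
*For $K^{(s)}$ we have $\mathcal N^*(t)\asymp t^{-1/(2s)}$ when $t\le1$.*

*Proof.* By Ky Fan's inequality, the eigenvalues of $\Sigma$ after the first $D$ sum to at most $\mathbb E\operatorname{dist}^2(k_X,V)$. This gives the first claim.

For $K^{(s)}$ take $V=\Pi_k^d$ and $D=\dim V$. By the addition formula, $\operatorname{dist}^2(k_x,V)\le\sum_{j>D}j^{-2s}$. Consecutive values of $\dim\Pi_k^d$ have ratio at most $2d$ [1, Lemma 2], so we can choose $D\asymp t^{-1/(2s)}$. The lower bound follows by taking $\mu=\omega$. ∎

**Lemma 4.** *If $\mathcal N^*(\eta)>2D$, there are distinct points $x_1,\dots,x_D$ whose matrix $\mathbf K=(K(x_i,x_j)/D)_{i,j}$ has at least $D/2$ eigenvalues that are at least $\eta/4$.*

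*Proof.* By Lemma 3, $\sup_x\operatorname{dist}^2(k_x,V)>D\eta$ for every $V$ of dimension at most $D$. In particular, the supremum of $\det\mathbf K$ over all $D$-tuples is positive. Choose a tuple attaining at least half of it.

Let $V_i$ be the span of the sections other than $k_{x_i}$. Replacing $x_i$ by $x$ multiplies the determinant by $\operatorname{dist}^2(k_x,V_i)/\operatorname{dist}^2(k_{x_i},V_i)$, and this ratio is at most $2$. Hence $\operatorname{dist}^2(k_{x_i},V_i)\ge D\eta/2$, which means $(\mathbf K^{-1})_{ii}\le2/\eta$. So $\operatorname{tr}\mathbf K^{-1}\le2D/\eta$, and at most $D/2$ eigenvalues lie below $\eta/4$. ∎

**Lemma 5.** *Let $A$ be a linear map from $\mathbb R^D$ to a Hilbert space, with at least $D/2$ singular values at least $a$. Let $\mathcal V$ be a union of at most $4^D$ subspaces of dimension at most $D/4$. If $h$ is uniform on $[0,1]^D$, then for every $y$,*
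$$\mathbb P\big(\operatorname{dist}(y+Ah,\mathcal V)\le c_0a\sqrt D\big)\le\tfrac14,$$
*where $c_0>0$ is an absolute constant.*

*Proof.* Fix one subspace $V$. Let $E$ be the span of the left singular vectors with singular value at least $a$, and let $P$ be the projection onto $E\cap V^\perp$. Its rank $k$ is at least $D/4$, and $PA$ has $k$ singular values at least $a$.

Since $\operatorname{dist}(y+Ah,V)\ge\|P(y+Ah)\|$, the event for $V$ confines $h$ to a cylinder over a $k$-dimensional ball of radius $c_0\sqrt D$. The density of $h$ is at most $e^{\pi D}e^{-\pi\|h\|^2}$, and every marginal of the Gaussian density $e^{-\pi\|h\|^2}$ is at most $1$. For small $c_0$, the cylinder therefore has probability at most
$$e^{\pi D}(2\pi ec_0^2D/k)^{k/2}\le e^{\pi D}(8\pi ec_0^2)^{D/8}\le16^{-D}.$$
Sum over the subspaces. ∎

## Appendix C: Proofs of Theorem 1, Theorem 3 and Proposition 1

Both theorems use one construction. Let $\nu$ be a finite positive measure such that $F=\int k_x\,d\nu(x)$ has positive infimum. Define
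$$z=\int\frac{d\nu}F,\qquad d\mu=\frac{d\nu}{zF}.$$
Then $\mu$ is a probability measure, and $L_\mu F=F/z$. Hence
$$F=L_\mu^r(z^rF)\quad\text{for every }r.\tag{C.1}$$
Since $F$ is linear in $\nu$, this produces a large affine family of admissible targets.

### C.1 Proof of Theorem 1

Put $D=8B$ and take $x_1,\dots,x_D$ from Lemma 4. We define one problem for each $h\in[0,1]^D$.

**The case $r\ge1$.** Let $F_*$ be the element of least norm in the closed convex hull of the sections $k_x$, and put $\alpha=\|F_*\|_K^2\le1$. Assumption 3 gives $\langle g,F_*\rangle_K\ge\inf g>0$, so $\alpha>0$. Minimality gives $F_*(x)=\langle F_*,k_x\rangle_K\ge\alpha$ for all $x$.

Approximating $F_*$ within $\alpha/4$, we find a probability measure $\nu_0$ with finitely many atoms such that $\int k_x\,d\nu_0\ge3\alpha/4$ everywhere. Let $B_0$ be its number of atoms. Put
$$\nu_h=\nu_0+\frac\alpha{8D}\sum_{i=1}^D(1+h_i)\delta_{x_i},$$
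and define $F_h,z_h,\mu_h$ as above. The added mass is at most $\alpha/4$. Therefore
$$\frac\alpha2\le F_h\le\frac54,\qquad z_h\le\frac3\alpha,\qquad \mu_h\{x_i\}\ge\frac{\alpha^2}{30D}.$$
By (C.1), $f_h=\frac R2(\alpha/3)^rF_h$ satisfies Assumption 2 under $\mu_h$. It is an eigenfunction with eigenvalue at least $\alpha/3$. Its vector of values at $x_1,\dots,x_D$ is $y+Ah$, where $y$ does not depend on $h$ and $A=\frac{R\alpha}{16}(\alpha/3)^r\mathbf K$.

**The case $r<1$.** Let $\mu_h$ be uniform on $x_1,\dots,x_D$, so that $L_{\mu_h}=\mathbf K$. Let $f_h$ have values $Ah$ with $A=R\mathbf K^r$. Assumption 2 holds with $u=Rh$.

**Conclusion.** In both cases $A$ has at least $D/2$ singular values at least $cR\eta^\rho$, and
$$\|f-f_h\|_{\mu_h}^2\ge\frac cD\sum_i(f(x_i)-f_h(x_i))^2 .$$
All the designs are supported on one set of at most $D+B_0$ points. Once its random family is fixed, the learner's output therefore lies in a union of at most $2^{B+D+B_0}\le4^D$ spaces of dimension at most $2B=D/4$. This union does not depend on $h$.

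Restrict these spaces to $x_1,\dots,x_D$ and apply Lemma 5. With probability at least $\frac34$ over $h$, every possible output has excess risk at least $cR^2\eta^{2\rho}$. By Fubini's theorem, some fixed $h$ has this property with probability at least $\frac34$ over the family. ∎

### C.2 Proof of Theorem 3

Put $D=4B$. Take $D$ rotated copies $\psi_i$ of a smooth bump of height $1$ and radius of order $D^{-1/(d-1)}$, with disjoint supports. For $\psi_h=\sum h_i\psi_i$ we have
$$\|\psi_h\|_\omega^2\asymp\frac{\|h\|^2}D,\qquad\|\nabla\psi_h\|_\omega\le CD^{\frac1{d-1}}\|\psi_h\|_\omega,\qquad\|\psi_h\|_{C^\beta}\le CD^{\frac\beta{d-1}}\|h\|_\infty .$$
The spherical Laplacian has eigenvalue $-k(k+d-2)$ on harmonics of degree $k$. So the gradient bound places at least three quarters of $\|\psi_h\|_\omega^2$ in degrees at most $2CD^{1/(d-1)}$. The eigenvalues of $L_\omega$ in those degrees are at least $cD^{-2s}$. Hence
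$$\|L_\omega\psi_h\|_\omega\ge cD^{-2s-1/2}\|h\|\quad\text{for all }h\in\mathbb R^D.\tag{C.2}$$

Let $a=c_1D^{-\beta/(d-1)}$ and $d\nu_h=(1+a\psi_h)\,d\omega$ for $h\in[0,1]^D$. Then $F_h=\kappa^{-2}+aL_\omega\psi_h$. The operator $L_\omega$ commutes with rotations and is bounded in the supremum norm, so it is bounded on $C^\beta$. If $c_1$ is small enough, it follows that $0<F_h\le2$ and $z_h\le2\kappa^2$, and that $p_h=(1+a\psi_h)/(z_hF_h)$ satisfies $\|p_h-1\|_{C^\beta}\le\delta$.

By (C.1), $f_h=\frac R2(2\kappa^2)^{-r}F_h$ satisfies Assumption 2. Since $p_h\ge\frac12$, Lemma 5 in $\mathcal L^2(\omega)$ and (C.2) give excess risk at least $ca^2D^{-4s}$ with probability at least $\frac34$ over $h$. Fubini's theorem finishes the proof as before. ∎

### C.3 Proof of Proposition 1

Let $P_i$ be the orthogonal projection in $\mathcal H_K$ onto the smallest $\Pi_k^d$ of dimension at least $i^\vartheta$. T-kernel SGD starts at $\hat f_0=0$ and computes
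$$\hat f_i=\hat f_{i-1}+\gamma(Y_i-\hat f_{i-1}(X_i))P_ik_{X_i},\qquad\bar f_n=\frac1{n+1}\sum_{i=0}^n\hat f_i .$$
Its output lies in a fixed space of dimension at most $2dn^\vartheta$. If $\vartheta\le\frac1{4s+1}$, the claim follows from Theorem 3 with $\beta=0$.

Otherwise take $\mu=\omega$ and $f^*=0$. Then $\bar f_n$ is linear in the independent noises $Y_k$. Let $\phi$ be a spherical harmonic with $\|\phi\|_\omega=1$ and eigenvalue $a\ge2/(\gamma n)$, lying in the range of $P_{\lceil n/4\rceil}$. There are at least $cn^{\min\{\vartheta,1/(2s)\}}$ orthonormal such functions.

For $n/4\le k\le n/2$, consider the coefficient of $Y_k$ in $\langle\bar f_n,\phi\rangle_\omega$. Since $\Sigma$ commutes with every $P_i$, its conditional mean given $X_k$ is
$$\frac{\gamma a\,\phi(X_k)}{n+1}\sum_{i=k}^n(1-\gamma a)^{i-k}=\frac{1-(1-\gamma a)^{n+1-k}}{n+1}\,\phi(X_k).$$
The numerator is at least $1-e^{-1}$. By Jensen's inequality and summation over $k$, we get $\mathbb E\langle\bar f_n,\phi\rangle_\omega^2\ge c\sigma^2/n$. Summing over $\phi$ gives risk at least $cn^{\min\{\vartheta,1/(2s)\}-1}\ge cn^{-4s/(4s+1)}$. ∎

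## Appendix D: Proof of Theorem 2 and the Corollaries

Let $\mathcal A$ be the event that no construction aborts and (2.1) holds for all $j$. By Lemma 2, $\mathbb P(\mathcal A)\ge1-(J+1)n^{-2}\ge1-1/n$. We condition on the first step of the algorithm and assume $\mathcal A$.

### D.1 Concepts and Operators

Define two Hilbert norms by
$$\|h\|_\eta^2=\langle h,(\Sigma_J+\eta)h\rangle_K,\qquad\|h\|_*=\|(\Sigma_J+\lambda)^{-1}h\|_\eta .$$
From (2.1) and $\eta\le\lambda\le1$ we obtain
$$\|h\|_\mu^2\le\tfrac{10}9\|h\|_\eta^2,\qquad\eta\|h\|_K^2\le\|h\|_\eta^2\le3\|h\|_K^2,\tag{D.1}$$
$$\|h\|_*\le\|(\Sigma_J+\lambda)^{-1/2}h\|_K,\qquad\|h\|_*\le\lambda^{-1}\|h\|_\eta.\tag{D.2}$$

By Assumption 2 we may write $f^*=\Sigma^{r-1/2}v$ with $\|v\|_K\le R$. Define the population iterates $g_i$ by $f^*-g_i=\lambda^i(\Sigma+\lambda)^{-i}f^*$. For $i\ge1$, spectral calculus gives
$$\Sigma(f^*-g_i)=\lambda(g_i-g_{i-1}),\qquad\|g_i\|_K\le R,\qquad\|f^*-g_i\|_\mu\le R\lambda^{\min\{r,i\}}.\tag{D.3}$$

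### D.2 Error Decomposition

Consider one update $f\mapsto f^+$ in stage $i$, first with exact solves. Put
$$e=f-g_i,\qquad e^+=f^+-g_i,\qquad e'=\hat g_{i-1}-g_{i-1}.$$
Until the end of (D.6), expectations are over the fresh batches of this update. The means in (2.2) telescope, so $\mathbb E\widehat G_m=S_J\Sigma(f^*-f)$. Using (D.3),
$$e^+=(\Sigma_J+\lambda)^{-1}\Big[(\Sigma_J-\Sigma)e+\lambda e'-(I-S_J)\Sigma(f^*-f)+\big(\widehat G_m-\mathbb E\widehat G_m\big)\Big].$$

### D.3 Estimating the Noiseless Term

By (2.1), $\pm(\Sigma_J-\Sigma)\preceq\frac19(\Sigma_J+\eta)$. With (D.2) this gives
$$\|(\Sigma_J-\Sigma)e\|_*\le\tfrac19\|e\|_\eta,\qquad\|\lambda e'\|_*\le\|e'\|_\eta .$$
Since $I-S_J=\eta(\Sigma_J+\eta)^{-1}$, we also have
$$\|(I-S_J)\Sigma(f^*-f)\|_*\le\frac\eta\lambda\big\|(\Sigma_J+\eta)^{-1/2}\Sigma(f^*-f)\big\|_K\le\sqrt{\tfrac{10}9}\,\frac\eta\lambda\,\|f^*-f\|_\mu .$$
By (D.1) and (D.3), $\|f^*-f\|_\mu\le R\lambda^\rho+\sqrt{10/9}\,\|e\|_\eta$. Now use $\eta/\lambda\le\frac18$, $\eta\lambda^{\rho-1}\le\eta^\rho$ and $\frac19+\frac{10}{72}=\frac14$. We obtain
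$$\|\mathbb Ee^+\|_\eta\le\tfrac14\|e\|_\eta+\|e'\|_\eta+2R\eta^\rho.\tag{D.4}$$

### D.4 Estimating the Noise Term

Let $\ell(x)=\langle k_x,(\Sigma+\lambda)^{-1}k_x\rangle_K$. Then $\ell\le1/\lambda$ and $\mathbb E\ell(X)\le N$. By (D.2) and (2.1), $\|k_x\|_*^2\le\frac{10}9\ell(x)$.

By (2.1), we have $\Sigma_J+\eta\preceq\frac{11}9(\Sigma_j+t_j)$ and $\Sigma_j+t_j\succeq\frac9{10}2^{-j}(\Sigma+\lambda)$. Since $I-S_j=t_j(\Sigma_j+t_j)^{-1}$, the second bound in (D.2) yields
$$\|(I-S_j)k_x\|_*^2\le\tfrac{11}9\,4^{-j}\langle k_x,(\Sigma_j+t_j)^{-1}k_x\rangle_K\le2^{1-j}\ell(x).$$
This decay in $j$ offsets the cost $2^jN$ of a sample at level $j$. It also gives $\|S_jk_x\|_*^2\le7\ell(x)\le7/\lambda$. Finally, (2.1) gives $\|f-f_j\|_\mu^2\le\frac{10}9t_j\|f\|_K^2$.

Compare $G_j$ with the untruncated $G(x,y)=(y-f(x))k_x$:
$$G-G_j=(y-f(x))(I-S_j)k_x+(f_j(x)-f(x))S_jk_x .$$
Put $V=\mathbb E[(Y-f(X))^2\ell(X)]+\|f\|_K^2$. The bounds above show that $\mathbb E\|G\|_*^2\le CV$ and $\mathbb E\|G-G_j\|_*^2\le C2^{-j}V$. Hence $\mathbb E\|G_j-G_{j-1}\|_*^2\le C2^{-j}V$ for all $j\ge0$.

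By (D.1), (D.3) and $\rho\ge\frac12$,
$$V\le\sigma^2N+\lambda^{-1}\|f-f^*\|_\mu^2+\|f\|_K^2\le C\big(V_0+\eta^{-1}\|e\|_\eta^2\big),\qquad V_0:=\sigma^2N+R^2 .$$
The samples are independent, and $\sum_j2^{-j}/n_j\le2/m$. Therefore
$$\mathbb E\|e^+-\mathbb Ee^+\|_\eta^2\le\frac Cm\big(V_0+\eta^{-1}\|e\|_\eta^2\big).\tag{D.5}$$

### D.5 Completing the Proof of Theorem 2

Since $m\ge C_0/\eta$ with $C_0$ large, (D.4) and (D.5) give
$$\mathbb E\|e^+\|_\eta^2\le\tfrac14\|e\|_\eta^2+4\|e'\|_\eta^2+16R^2\eta^{2\rho}+CV_0/m .$$

We next account for the inexact solves. An update applies Lemma 1 $\mathcal O(J)$ times, and $\|S_j\|\le1$, $\|k_x\|_K\le1$ and $\|(\Sigma_J+\lambda)^{-1}\|\le1/\lambda$. So the computed update differs from the exact one, in $\|\cdot\|_K$, by at most
$$\frac{C\zeta}\lambda\sum_{j=0}^J\Big(\|f\|_K+\|\hat g_{i-1}\|_K+\frac1{n_j}\sum_{k\in I_j}|Y_k|\Big).$$
We have $\mathbb EY^2\le V_0$, and each of $J+1$, $1/\lambda$, $1/\eta$ is at most $n$. By (D.1), this difference has mean square at most $Cn^{-3}(V_0+\|e\|_\eta^2+\|e'\|_\eta^2)$ in $\|\cdot\|_\eta$. The hypothesis of the theorem forces $n$ to be large. Using $(a+b)^2\le\frac54a^2+5b^2$, the computed update satisfies
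$$\mathbb E\|e^+\|_\eta^2\le\tfrac13\|e\|_\eta^2+C\big(\|e'\|_\eta^2+R^2\eta^{2\rho}+V_0/m\big).\tag{D.6}$$

Let $E_i=\mathbb E\|\hat g_i-g_i\|_\eta^2$, with expectation over all batches, so that $E_0=0$. Stage $i$ starts with mean square error at most $2E_{i-1}+CR^2$. We have $3^{-T}\le1/n$ and $\sum_l3^{l-T}/m_l\le156q/n$. Iterating (D.6) therefore gives
$$E_i\le C\big(E_{i-1}+R^2\eta^{2\rho}+qV_0/n\big).$$
Hence $E_q\le C_r(R^2\eta^{2\rho}+V_0/n)$. Since $q\ge r$, (D.3) gives $\|f^*-g_q\|_\mu\le R\lambda^r$. The risk bound follows from (D.1), and the resource bounds were proved in Section A.3. ∎

### D.6 Proof of Corollary 1

Multiplying the argument of $\mathcal N^*$ by a constant changes its value by at most a constant factor. Also $\mathcal N^*(t)\to\infty$ as $t\to0$, because $\mathcal H_K$ is infinite-dimensional. Theorem 1 with $\eta=C\varepsilon^{1/(2\rho)}$ thus gives the lower bound on the size.

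For the upper bound, take $\lambda=c\varepsilon^{1/(2r)}$ and the least $J\ge3$ with $\eta\le c\varepsilon^{1/(2\rho)}$. Put $N=\mathcal N^*(\lambda)$ and $M=\mathcal N^*(\eta)$. Take $n=\lceil CN/\varepsilon\rceil$ if $r\ge1$, and $n=\lceil C\varepsilon^{-2}\rceil$ otherwise. In both cases $n\eta/\log n\to\infty$, so Theorem 2 and Markov's inequality show that the learner is $\varepsilon$-accurate. If $r\ge1$, then $\eta^{-2}=\mathcal O(1/\varepsilon)=\mathcal O(n)$, which gives the time bound.

For the lower bound on the sample size, apply Lemma 4 at level $C\varepsilon^{1/(2r)}$ with $D\asymp\mathcal N^*(\varepsilon^{1/(2r)})$. Let $\mu$ be uniform on the resulting points. The admissible targets include an $\mathcal L^2(\mu)$ ball of radius $8\sqrt\varepsilon$ and dimension at least $D/2$. This ball contains at least $2^{D/2}$ functions at mutual distance at least $4\sqrt\varepsilon$. Under Gaussian noise, their sample laws have pairwise Kullback–Leibler divergence at most $128n\varepsilon/\sigma^2$. Fano's inequality forces $n\ge c\sigma^2D/\varepsilon$. ∎

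### D.7 Proof of Corollary 2

Take $\lambda=n^{-2s\theta}$ and the least $J\ge3$ with $\eta\le\lambda^{\max\{1,r\}}$. By Lemma 3 we may choose $N\asymp n^\theta$ and $M\asymp n^{\max\{1,r\}\theta}$ for all designs.

Since $2s\max\{1,r\}\theta<1$, Theorem 2 applies for large $n$, and each term of its bound is $\mathcal O(n^{-4sr\theta})$. For $r\ge1$ we have $\eta^{-2}=\mathcal O(n^{4sr\theta})=\mathcal O(n)$, which gives the time bound. The lower bound is Corollary 1 with $\varepsilon\asymp n^{-4sr\theta}$. ∎
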